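# HOW FAST CAN QUASI-HYPERBOLIC MOMENTUM BE? OPTIMAL RATES AND A PHASE TRANSITION AT WEIGHT 2/3

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

High-resolution ordinary differential equations (HR-ODEs) have led to an accelerated guarantee for quasi-hyperbolic momentum (QHM) when the weight $a$ of its momentum buffer is at most $1/4$. We determine how far this guarantee can be improved. For smooth strongly convex functions in arbitrary dimension, we find the best worst-case rate over all constant step-sizes and momentum parameters in $[0,1)$, to leading order as the condition number $\kappa$ grows. For fixed $0<a\le 2/3$, the best factor per iteration in function value is $1-(1+o(1))\sqrt{8a/((2-a)\kappa)}$. For fixed $2/3<a\le1$, acceleration is impossible and the best factor is $1-(1+o(1))16a^2/((3a-2)^2\kappa)$. The two regimes are joined by a window of width $\kappa^{-1/4}$, in which we also give the rate in closed form. The result is uniform over weights bounded away from zero, and the lower bounds hold for the standard initialization.

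## 1 INTRODUCTION

Momentum methods combine a running sum of past gradients with a correction that uses the latest one. The Heavy-Ball method (HB) omits the correction and does not accelerate on general smooth strongly convex functions. Nesterov's method (NAG) and the Triple Momentum method (TM) include it, in different proportions, and both accelerate. QHM (Ma & Yarats, 2019) makes the proportion a parameter.

The paper *Revisiting High-Resolution ODEs for Faster Convergence Rates*, cited below as [RHR], treats these methods as discretizations of one system,

$$\dot X_t=-m\nabla f(X_t)-n(X_t-V_t),\qquad \dot V_t=-p\nabla f(X_t)-q(V_t-X_t).\tag{GM²-ODE}$$

One of its main consequences, Corollary 4.1.1, is a guarantee for QHM with weight $a\le1/4$. At best it gives the factor $1-1/\sqrt{3\kappa}$ in function value. This leaves open how much is lost in the analysis, how much in the tuning, and whether a restriction on $a$ is needed.

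We answer these questions with matching upper and lower bounds. Let $\mathcal R^\star(a,\kappa)$ be the best worst-case factor by which QHM with weight $a$ and constant parameters reduces the distance to the minimizer, as defined in (2). We prove that, for every $a_0>0$,

$$1-\mathcal R^\star(a,\kappa)=(1+o(1))\,\Theta(a,\kappa)\qquad\text{as }\kappa\to\infty,\text{ uniformly in }a\in[a_0,1],$$

where

$$\Theta(a,\kappa)=\begin{cases}\sqrt{\dfrac{2a}{(2-a)\kappa}},&a\le\frac23,\\[3mm] \dfrac{\big(\sqrt{1+\beta^2}-\beta\big)^2}{\sqrt\kappa},&a>\frac23,\end{cases}\qquad\quad \beta=\frac{(3a-2)\,\kappa^{1/4}}{4\sqrt2\,a}.\tag{1}$$

Section 3 gives explicit parameters that attain this rate. Section 4 shows that no parameters do better, and Section 5 draws the consequences summarized in Table 1.

**Problem template and notation.** We minimize $f\in\mathcal F_{\mu,L}(\mathbb R^d)$, the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, where $0<\mu<L$. We write $\kappa=L/\mu$, and $x^*$ and $f^*$ for the minimizer and the minimum.

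**The QHM algorithm.** Given $a\in(0,1]$, $s>0$ and $b\in[0,1)$, start from $x_0$ and $g_0=0$ and iterate

$$g_{k+1}=bg_k+\nabla f(x_k),\qquad x_{k+1}=x_k-s(1-a)\nabla f(x_k)-sa\,g_{k+1}.\tag{QHM}$$

This is the parametrization of [RHR]. The parameter $\nu$ of Ma & Yarats refers to a normalized buffer and satisfies $a/(1-a)=\nu(1-b)/(1-\nu)$. Define

$$\mathcal R(a,s,b)=\limsup_{N\to\infty}\Bigg(\sup_{d,\ f\in\mathcal F_{\mu,L}(\mathbb R^d),\ x_0\ne x^*}\frac{\|x_N-x^*\|}{\|x_0-x^*\|}\Bigg)^{1/N},\qquad \mathcal R^\star(a,\kappa)=\inf_{s,b}\mathcal R(a,s,b).\tag{2}$$

The corresponding factor for $f(x_N)-f^*$ is $\mathcal R^2$. We abbreviate

$$S=sL,\qquad\varepsilon=1-b,\qquad\gamma=(1-a)b,\qquad\Delta=3a-2.$$

Asymptotic notation refers to sequences of parameters with $\kappa\to\infty$ and $a\in[a_0,1]$.

Table 1: The value of $1-\mathcal R^2$ to leading order.

| Weight and tuning | Guarantee in [RHR] | Exact value |
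|---|---|---|
| $a=1/4$, tuning of [RHR] | $0.577/\sqrt\kappa$ | $0.770/\sqrt\kappa$ |
| $a=1/4$, best tuning | $0.577/\sqrt\kappa$ | $1.069/\sqrt\kappa$ |
| $a=2/3$, best tuning | none | $2/\sqrt\kappa$ |
| $a=2/3+\kappa^{-1/4}$, best tuning | none | $0.465/\sqrt\kappa$ |
| $a=3/4$, best tuning | none | $144/\kappa$ |
| $a=1$ (HB), best tuning | none | $16/\kappa$ |

## 2 RELATED WORK

Gitman et al. (2019) studied the tuning of QHM on quadratics. For general strongly convex functions, Zhang et al. (2021) obtained an accelerated guarantee from an HR-ODE, and [RHR] improved its constant; see also the extended version by Maskan et al. (2025).

Shi et al. (2021) identified the gradient correction as the feature that separates NAG from HB. Their analysis of the convex case already covers corrections larger than half of Nesterov's. Wu (2020) found a transition in Lyapunov upper bounds for a family joining HB to NAG. The weight $a=2/3$ corresponds to half of Nesterov's correction.

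Lessard et al. (2016) introduced the weighted off-by-one integral quadratic constraint, which underlies TM (Van Scoy et al., 2018) and the frequency-domain bounds of Gannot (2022). Our upper bound uses the same constraint. Drori & Taylor (2022) proved that no first-order method has a better dimension-free rate than TM.

Goujaud et al. (2025) proved that HB cannot accelerate by constructing cycles on regular polygons. Hernanz (2026) determined the optimal rate constant of HB, including for runs from rest in dimension three. The endpoint $a=1$ of our result is that problem, and we claim no novelty for it.

For the heavy-ball flow, Aujol et al. (2022) proved sharp function-value bounds. Pasechnyuk-Vilensky & Takáč (2026) determined the exact decay of this flow and studied which of its discretizations accelerate. Pokutta & Stellato (2026) determined the exact rate of NAG with its standard parameters, which is $1-(4/3+o(1))/\sqrt\kappa$. Their lower bound uses mixtures of contracting spirals, an idea that we borrow. Proposition 4.3(a) and Corollary 5.1.2 are the QHM counterparts of these results.

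What we add is the optimization over all tunings at each weight, uniformly in the weight. To our knowledge, neither the constant for $2/3<a<1$ nor the transition profile in (1) was known.

## 3 CONVERGENCE ANALYSIS

### 3.1 A CUBIC CERTIFICATE

Write $u_k=\nabla f(x_k)$. Eliminating the buffer shows that QHM is equivalent to

$$x_1=x_0-su_0,\qquad x_{k+1}=(1+b)x_k-bx_{k-1}-su_k+s\gamma u_{k-1}\quad(k\ge1).\tag{3}$$

On a quadratic of curvature $\lambda$, its characteristic polynomial is

$$P_\lambda(z)=(z-1)(z-b)+s\lambda(z-\gamma).$$

Fix a trial factor $\rho=1-r\in(0,1)$. For $\zeta=e^{i\theta}$, $t=1-\cos\theta$ and $\tau\in\{\rho,1\}$, put

$$Z_\lambda=\frac{P_\lambda(\rho\zeta)}{\rho^2\zeta},\qquad \Phi_\tau(t)=\operatorname{Re}\big[(1-\tau\bar\zeta)Z_L\overline{Z_\mu}\big]=\alpha_0+\alpha_1t+\alpha_2t^2+\alpha_3t^3.$$

This cubic governs both the upper and the lower bounds.

**Lemma 3.1** (Certificate). *Suppose that both roots of $P_\mu$ lie in $|z|<\rho$ and that $\Phi_\rho>0$ on $[0,2]$. Then $\|x_k-x^*\|\le C\rho^k\|x_0-x^*\|$ for all $f\in\mathcal F_{\mu,L}$, with $C$ independent of $f$, $x_0$, $k$ and $d$.*

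This is a standard frequency-domain criterion. Appendix A.2 contains a proof. We will mostly apply it in the regime

$$\varepsilon\to0,\qquad r=O(\varepsilon),\qquad S/\kappa=o(\varepsilon),\qquad \varepsilon=O(S),\qquad S=O(1).\tag{H}$$

**Lemma 3.2** (Expansion). *Let $B=1-(1-a)S$. Under (H),*

$$\begin{aligned}\alpha_0&=o(S\varepsilon^2),&\alpha_1&=2aS\big(\varepsilon-2r-(1-\tau)\big)+o(S\varepsilon),\\ \alpha_2&=-2S\Delta+4(1-\tau)+o(\sqrt{S\varepsilon}),\qquad&\alpha_3&=4B+o(1).\end{aligned}$$

*Moreover, $\alpha_0=0$ if $\tau=1$, and $\alpha_0>0$ eventually if $\tau=\rho$ and $P_\mu(\rho)>0$.*

The proof is in Appendix A.1. The leading term of $\alpha_2$ changes sign at $a=2/3$, and this causes the transition.

### 3.2 IMPROVED CONVERGENCE RATE

Set $\Lambda=\Theta$ if $a\le2/3$, and $\Lambda=\kappa^{-1/2}$ if $a>2/3$.

**Theorem 3.3** (Upper Bound). *Fix $a_0>0$ and $\eta\in(0,1/2)$. For all sufficiently large $\kappa$ and all $a\in[a_0,1]$, QHM with*

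$$s=(1-\eta)\frac{2\Theta\Lambda}{a\mu},\qquad b=1-\Theta-2\Lambda\tag{4}$$

*satisfies, for every $f\in\mathcal F_{\mu,L}$ and a constant $C=C(a,\kappa,\eta)$,*

$$f(x_k)-f^*\le C\big(1-(1-2\eta)\Theta\big)^{2k}\big(f(x_0)-f^*\big).$$

See Appendix A.3 for the proof.

**Remark 3.3.1** (Comparison with Corollary 4.1.1 in [RHR]). *For $a\le2/3$, the step-size in (4) is $(1-\eta)\,4/((2-a)L)$. This approaches the stability limit on quadratics, whereas [RHR] requires $s\le4/(3L)$.*

## 4 LOWER BOUNDS

### 4.1 CONSTRUCTION OF SLOW TRAJECTORIES

We use trajectories that are rotated by a fixed orthogonal map and shrunk by $\rho$ at each step. The next lemma turns such a trajectory into a run of QHM with $g_0=0$.

**Lemma 4.1** (Slow Orbits). *Let $b>0$ and $\gamma<\rho<1$. Let $U$ be an orthogonal operator on a real Hilbert space $\mathcal H$, let $0\ne h\in\mathcal H$, and put*

$$c_j=-\rho^j\big\langle P_L(\rho U)h,\ U^jP_\mu(\rho U)h\big\rangle.$$

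*Suppose that some $\psi\in[0,c_0]$ satisfies*

$$c_j-c_0\le\psi(\rho^{2j}-1)\qquad\text{for all }j\in\mathbb Z.\tag{5}$$

*Then $\mathcal R(a,s,b)\ge\rho$. If $\mathcal H$ is finite-dimensional, dimension $\dim\mathcal H+1$ suffices.*

The first choice of $U$ is a planar rotation. Write $t_K=1-\cos(2\pi/K)$.

**Proposition 4.2** (Polygonal Spirals). *Let $b>0$, $\gamma<\rho<1$, $P_\mu(0)\le\rho^2$ and $K\ge3$. If $\operatorname{Re}Z_\mu\le0$ at $\theta=2\pi/K$ and $\Phi_1(t_K)\le0$, then $\mathcal R(a,s,b)\ge\rho$, already in dimension three.*

This test involves $\Phi_1$, whose linear coefficient contains $\varepsilon-2r$. The certificate involves $\Phi_\rho$, which contains $\varepsilon-3r$. To close the gap, we take $U$ to be a translation and $h$ a smooth wave packet.

**Proposition 4.3** (Wave Packets). *Assume (H), $\varepsilon=o(S)$ and $\mathcal R(a,s,b)<1-r$. Then:*

*(a) $\varepsilon-3r\ge-o(\varepsilon)$.*

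*(b) If also $\Delta>0$ and $\Delta\to0$, then $S\Delta^2\le8aB(\varepsilon-3r)+o(\varepsilon)$.*

The three statements are proved in Appendices B.1–B.3.

### 4.2 THE MATCHING LOWER BOUND

**Theorem 4.4** (Lower Bound). *Fix $a_0>0$ and $\eta>0$. For all sufficiently large $\kappa$, every $a\in[a_0,1]$, $s>0$ and $b\in[0,1)$ satisfy*

$$\mathcal R(a,s,b)\ge1-(1+\eta)\Theta(a,\kappa).$$

*For fixed $a>2/3$, this remains true when (2) is restricted to $d=3$.*

The proof is in Appendix B.4. In the accelerated regime and in the window, the dimension of our examples grows with the horizon $N$.

## 5 DISCUSSION AND COMPARISON

### 5.1 CONVERGENCE RATES

Theorems 3.3 and 4.4 give the main result.

**Theorem 5.1** (Best Possible Rate). *For every $a_0>0$, the ratio $(1-\mathcal R^\star(a,\kappa))/\Theta(a,\kappa)$ tends to $1$ as $\kappa\to\infty$, uniformly in $a\in[a_0,1]$.*

The next corollary is read off from (1).

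**Corollary 5.1.1** (Phase Transition). *For fixed $a\in(2/3,1]$,*

$$1-\mathcal R^\star\sim\frac{8a^2}{(3a-2)^2\kappa}.$$

*For a weight $a=a(\kappa)\in[a_0,1]$, the gap $1-\mathcal R^\star$ has order $\kappa^{-1/2}$ if and only if $(a-2/3)_+=O(\kappa^{-1/4})$. It is asymptotic to the TM gap $\kappa^{-1/2}$ if and only if $a\to2/3$ and $(a-2/3)_+=o(\kappa^{-1/4})$.*

Thus the best weight lies at the edge of the accelerated range. Lowering it by a small constant changes only the constant in the rate. Raising it by any constant removes acceleration, however $s$ and $b$ are retuned.

We can also separate the loss in the analysis of [RHR] from the loss in its tuning.

**Corollary 5.1.2** (The Tuning of [RHR]). *Fix $a\in(0,2/3]$ and $S\in(0,4/(2-a))$, and let $b=(1-\sqrt{a\mu s})/(1+\sqrt{a\mu s})$. Then*

$$\mathcal R(a,s,b)^2=1-\big(\tfrac43+o(1)\big)\sqrt{a\mu s}.$$

The proof is in Appendix B.5. The best exponent in [RHR], namely $1/\sqrt{3\kappa}$, can therefore be multiplied asymptotically by exactly

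- $4/3$, through a sharper analysis alone;
- $\sqrt{24/7}$, by retuning within $a\le1/4$;
- $2\sqrt3$, by also changing the weight, which recovers the TM rate.

### 5.2 THE ODE AND THE ALGORITHM

In [RHR], QHM is paired with (GM²-ODE) through $m=(1-a)\sqrt s$, $n=q=\sqrt{a\mu}$ and $p=a/q+\sqrt s$. Theorem 3.1 of that paper gives the rate $e^{-\sqrt{a\mu}\,t}$ for this ODE for every $a\in(0,1]$. The continuous-time guarantee thus improves with $a$ and gives no sign of the transition.

The discrete-time Theorem 4.1 of [RHR] assumes $nps\le m\sqrt s$, which is $a\le1/2$ to leading order. Our boundary $a\le2/3$ corresponds to $nps\le2m\sqrt s$. For QHM, this hypothesis can be relaxed by a factor of two, and by no larger constant.

## 6 CONCLUSION AND FUTURE DIRECTIONS

We determined the leading term of the optimal dimension-free rate of constant-parameter QHM for all weights bounded away from zero. One cubic polynomial describes the accelerated regime, the non-accelerated regime and the window between them.

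Our results are asymptotic in $\kappa$. They do not cover weights tending to zero, where QHM approaches gradient descent, or parameters that vary with the iteration. We also do not know whether the profile in (1) is attained in a fixed dimension.

## REFERENCES

[RHR] *Revisiting High-Resolution ODEs for Faster Convergence Rates.* Manuscript.

J.-F. Aujol, C. Dossal, A. Rondepierre. Convergence rates of the heavy ball method for quasi-strongly convex optimization. *SIAM J. Optim.*, 2022.

Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 2022.

O. Gannot. A frequency-domain analysis of inexact gradient methods. *Math. Program.*, 2022.

I. Gitman, H. Lang, P. Zhang, L. Xiao. Understanding the role of momentum in stochastic gradient methods. *NeurIPS*, 2019.

B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *Math. Program.*, 2025. arXiv:2307.11291.

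M. Hernanz. The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. arXiv:2611.12310, 2026.

L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

J. Ma, D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. *ICLR*, 2019.

H. Maskan, K. C. Zygalakis, A. Eftekhari, A. Yurtsever. A unified model for high-resolution ODEs: new insights on accelerated methods. arXiv:2503.15136, 2025.

D. Pasechnyuk-Vilensky, M. Takáč. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584, 2026.

S. Pokutta, B. Stellato. The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125, 2026.

B. Shi, S. S. Du, M. I. Jordan, W. J. Su. Understanding the acceleration phenomenon via high-resolution differential equations. *Math. Program.*, 2021.

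A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

B. Van Scoy, R. Freeman, K. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Syst. Lett.*, 2018.

D. Wu. β-high resolution ODE and phase transition between NAG-SC and heavy ball method. Preprint, 2020.

P. Zhang, A. Orvieto, H. Daneshmand, T. Hofmann, R. Smith. Revisiting the role of Euler numerical integration on acceleration and stability in convex optimization. *AISTATS*, 2021.

## A PROOFS OF THE UPPER BOUND

Throughout the appendices, $\ell=L-\mu$.

### A.1 PROOF OF LEMMA 3.2

Put $A=P_\mu(\rho)/\rho^2$, $E=1-P_\mu(0)/\rho^2$, $T=s\ell/\rho$ and $\Gamma=\gamma/\rho$. Then

$$\rho^2A=r^2-\varepsilon r+(1-\gamma-r)S/\kappa,\qquad\rho^2E=\varepsilon-2r+r^2+\gamma S/\kappa,\tag{6}$$

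$$Z_\mu=A-(2-E)t+iE\sin\theta,\qquad Z_L=Z_\mu+T(1-\Gamma\bar\zeta).\tag{7}$$

Using $\sin^2\theta=t(2-t)$, we obtain the exact formula

$$\begin{aligned}\Phi_\tau(t)={}&(1-\tau+\tau t)\big[A^2+\big(2E^2-2A(2-E)\big)t+4(1-E)t^2\big]\\&+T\big[(1-\tau)(1-\Gamma)+(\tau+\Gamma-4\tau\Gamma)t+2\tau\Gamma t^2\big]\big[A-(2-E)t\big]\\&+TE\,t(2-t)\big[\tau+\Gamma-2\tau\Gamma+2\tau\Gamma t\big].\end{aligned}\tag{8}$$

Under (H),

$$A=o(\varepsilon),\quad E=\varepsilon-2r+o(\varepsilon),\quad\Gamma=1-a+O(\varepsilon),\quad T=S\big(1+O(\varepsilon+1/\kappa)\big).$$

Collecting powers of $t$ gives

$$\begin{aligned}\alpha_0&=(1-\tau)A\big(A+T(1-\Gamma)\big),\\ \alpha_1&=o(\varepsilon^2)+T\big[2a(E-(1-\tau))+o(\varepsilon)\big],\\ \alpha_2&=4(1-\tau)+o(\varepsilon)+T\big[-2\Delta+O(\varepsilon)\big],\\ \alpha_3&=4\tau(1-E-T\Gamma).\end{aligned}$$

The lemma follows from $\varepsilon=O(S)$, $S/\kappa=o(\varepsilon)$ and $S\varepsilon\to0$. ∎

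### A.2 PROOF OF LEMMA 3.1

Assume $x^*=0$ and $f^*=0$. Put $y_k=u_k-\mu x_k$ and $v_k=Lx_k-u_k$. The function $F=f-\frac\mu2\|\cdot\|^2$ is convex and $\ell$-smooth, so $\Psi=\ell F^*-\frac12\|\cdot\|^2$ is convex. It satisfies $\Psi\ge0$, $\Psi(0)=0$ and $v_k\in\partial\Psi(y_k)$.

Let $e_k=\Psi^*(v_k)\ge0$, with $v_{-1}=0$ and $e_{-1}=0$. The Fenchel–Young inequality gives

$$\langle y_k,v_k-\rho^2v_{k-1}\rangle\ge e_k-\rho^2e_{k-1}+(1-\rho^2)\Psi(y_k).$$

Hence, for every $N$,

$$\sum_{k=0}^N\rho^{-2k}\langle y_k,v_k-\rho^2v_{k-1}\rangle\ge0.\tag{9}$$

By (3), the sequence $x$ is the sum of two parts. The first is the QHM run on $\frac\mu2\|\cdot\|^2$ from $x_0$. The second is the causal response to $y$ with transfer function $-s(z-\gamma)/P_\mu(z)$. Thus the forced part of $v=\ell x-y$ has transfer function $-P_L/P_\mu$. Both responses are stable after weighting by $\rho^{-k}$.

Let $Y_N^2=\sum_{k\le N}\rho^{-2k}\|y_k\|^2$, and apply Parseval's identity to $y$ truncated at $N$. The left side of (9) is at most $C\|x_0\|Y_N-cY_N^2$, where $c=\min_\theta\Phi_\rho/|Z_\mu|^2>0$. So $Y_N\le(C/c)\|x_0\|$ for all $N$. Stability of the two responses gives the bound on $x_k$. ∎

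### A.3 PROOF OF THEOREM 3.3

It suffices to verify Lemma 3.1, with $r=(1-2\eta)\Theta$, eventually along every sequence with $\kappa\to\infty$.

Let $\varrho=\Theta/\Lambda\le1$ and $\omega=1-(1-\eta)\varrho\ge\eta$. By (1), $\Lambda\asymp\kappa^{-1/2}$ and $\kappa\Theta$ is bounded away from zero. Hence $\varepsilon\asymp\Lambda$, $S\asymp\varrho$, and (H) holds. From (4) and (6),

$$\rho^2A=2\eta\Theta\Lambda-2\eta(1-2\eta)\Theta^2+o(\Theta\Lambda)>0,\qquad\varepsilon-3r\ge2\Lambda\omega.$$

Thus $A$ and $E$ are positive and tend to zero. The polynomial

$$P_\mu(\rho z)/\rho^2=z^2-(2-E-A)z+1-E$$

therefore has both roots in the open unit disk. Lemma 3.2 gives $\alpha_0>0$ and $\alpha_1\ge(4-o(1))aS\Lambda\omega$, which has order $S\varepsilon$. It remains to prove that $\alpha_1+\alpha_2t+\alpha_3t^2>0$ on $[0,2]$.

*Case $a\le2/3$.* The affine function $-2S\Delta+4Bt$ is nonnegative at $t=0$. At $t=2$ it equals $8-2S(2-a)=8\eta$. It is therefore at least $4\eta t$, and

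$$\alpha_1+\alpha_2t+\alpha_3t^2\ge\alpha_1-o(\sqrt{S\varepsilon})\,t+3\eta t^2>0.$$

*Case $a>2/3$.* Here $S=2(1-\eta)\varrho/a$. Since $2(1-a)\le a$, we have $B\ge\omega$, so

$$2\sqrt{\alpha_1\alpha_3}\ge(8-o(1))\,\omega\sqrt{aS\Lambda}.$$

By (1), $2\beta\sqrt\varrho=1-\varrho$ and $\Delta=4\sqrt2\,a\beta\sqrt\Lambda$. Hence

$$2S\Delta=8\sqrt{1-\eta}\,(1-\varrho)\sqrt{aS\Lambda}\le8\sqrt{1-\eta}\;\omega\sqrt{aS\Lambda}.$$

It follows that $-\alpha_2<2\sqrt{\alpha_1\alpha_3}$ eventually, which gives positivity.

Finally, smoothness and strong convexity convert the distance bound into the stated function-value bound. ∎

## B PROOFS OF THE LOWER BOUND

We first record what quadratics imply. For $b>0$, we have $P_\lambda(1-s\lambda)=s\lambda ab\ne0$, so the initialization in (3) excites both roots of $P_\lambda$. For $b=0$, the roots are $0$ and $1-s\lambda$. Hence $\mathcal R<\rho$ forces the roots of $P_\mu$ and $P_L$ into $|z|<\rho$. In particular $A>0$, $E>0$ and $P_L(-1)>0$, which give

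$$r(\varepsilon-r)<(1-\gamma)S/\kappa,\qquad\varepsilon>2r-r^2-S/\kappa,\qquad S(1+\gamma)<2(1+b).\tag{10}$$

### B.1 PROOF OF LEMMA 4.1

*Interpolation.* We use the construction of Taylor et al. (2017). Suppose that finitely many triples $(v_i,y_i,\psi_i)$ in a Euclidean space satisfy

$$\psi_i\ge\psi_j+\langle v_j,y_i-y_j\rangle\qquad\text{for all }i,j.\tag{11}$$

Let $\Psi(y)=\max_j\{\psi_j+\langle v_j,y-y_j\rangle\}$ and

$$f=\tfrac\mu2\|\cdot\|^2+\Big(\big(\Psi+\tfrac12\|\cdot\|^2\big)/\ell\Big)^*.$$

Then $f\in\mathcal F_{\mu,L}$, and its gradient at $x_i=(v_i+y_i)/\ell$ is $u_i=y_i+\mu x_i$. If the family contains $(0,0,0)$, then $x^*=0$.

*The orbit.* For $k\ge1$, put

$$v_k=(\rho U)^kP_L(\rho U)h,\qquad y_k=-(\rho U)^kP_\mu(\rho U)h,\qquad\psi_k=\psi\rho^{2k}.$$

By (5) and $0\le\psi\le c_0$, these triples together with $(0,0,0)$ satisfy (11). The associated points and gradients are

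$$x_k=s(\rho U)^k(\rho U-\gamma)h,\qquad u_k=-(\rho U)^k(\rho U-1)(\rho U-b)h.$$

They satisfy the recursion in (3) for $k\ge2$. Since $\rho>\gamma$, the norm $\|x_k\|$ is a positive constant times $\rho^k$.

*The initialization.* Define

$$u_0=-\frac{x_2-x_1+su_1}{sab},\qquad x_0=x_1+su_0.$$

Then all of (3) holds. Put $v_0=Lx_0-u_0$, $y_0=u_0-\mu x_0$ and $\psi_0=0$. The inequalities (11) that involve index $0$ may fail. Since all the sequences are bounded, they fail by at most a fixed constant.

We repair them with one extra coordinate. We may assume $\mathcal R<1$. Let $\chi_k$ be the QHM run on $\lambda\chi^2/2$ from $\chi_0=1$, with $\lambda\in(\mu,L)$. Then $\chi_k\to0$. Each $\chi_k$ is a polynomial of degree $k$ in $\lambda$, so we can choose $\lambda$ with $\chi_k\ne1$ for all $k\ge1$. It follows that $\inf_{k\ge1}|\chi_k-1|>0$.

For a constant $M$, append the coordinates $M(L-\lambda)\chi_k$ to $v_k$ and $M(\lambda-\mu)\chi_k$ to $y_k$. Add $\frac12M^2(L-\lambda)(\lambda-\mu)\chi_k^2$ to $\psi_k$. This preserves (3) and adds

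$$\tfrac12M^2(L-\lambda)(\lambda-\mu)(\chi_i-\chi_j)^2$$

to the slack in (11), where $\chi=0$ at the minimizer. For large $M$, all inequalities hold.

For each $N$, interpolate the indices $0,\dots,N$ and the minimizer on their finite-dimensional span. This gives a QHM run with $\|x_N\|/\|x_0\|\ge c\rho^N$, where $c>0$ does not depend on $N$. ∎

### B.2 PROOF OF PROPOSITION 4.2

Take $\mathcal H=\mathbb C$, $h=1$, and let $U$ be multiplication by $\zeta=e^{2\pi i/K}$. With $W=-Z_L\overline{Z_\mu}$, we have $c_j=\rho^{4+j}\operatorname{Re}(W\bar\zeta^j)$. The hypotheses give $E\ge0$ and $0\le\Gamma<1$, so (7) yields

$$\operatorname{Im}W=T\sin\theta\,\big[E(1-\Gamma\cos\theta)-\Gamma\operatorname{Re}Z_\mu\big]\ge0.$$

The condition $\Phi_1(t_K)\le0$ reads $t_K\operatorname{Re}W\ge\sin\theta\operatorname{Im}W$. Hence $W=0$ or $0\le\arg W\le\pi/K$. In either case, $c_0\ge0$ and $c_j\le\rho^jc_0$ for all $j$. Since $\rho^j-1\le\frac12(\rho^{2j}-1)$, condition (5) holds with $\psi=c_0/2$. ∎

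### B.3 PROOF OF PROPOSITION 4.3

Fix a nonzero $h\in C_c^\infty(\mathbb R)$ and put $M_k=\|h^{(k)}\|_{L^2}^2$. Let $\delta\to0$ satisfy

$$\varepsilon=O(\delta^2),\qquad\delta^2=o(S),\tag{12}$$

and let $U$ be translation by $\delta$ on $L^2(\mathbb R)$. With $\alpha_k$ the coefficients of $\Phi_\rho$, define

$$I=\frac1{2\pi}\int\Phi_\rho(1-\cos\delta\omega)\,|\hat h(\omega)|^2\,d\omega=\sum_{k=0}^3(1+o(1))\,\alpha_k\Big(\frac{\delta^2}2\Big)^kM_k.\tag{13}$$

**Claim.** *If $I\le0$ eventually and $\liminf I/(aS\delta^4M_2)>-1$, then $\mathcal R\ge\rho$ eventually.*

To prove the claim, regard $Z_\mu$ and $Z_L$ as Laurent polynomials in $U$. By (7),

$$Z_\mu(U)=A+\tfrac{2-E}2(U+U^{-1}-2)+\tfrac E2(U-U^{-1}).$$

By (12), $Z_\mu(U)h/\delta^2\to h''$ and $Z_L(U)h/(aS)\to h$. The convergence holds with all derivatives, and the supports stay in a fixed compact set. Also $r/\delta\to0$. Therefore

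$$C(\xi)=-\frac{\rho^{\xi/\delta}}{aS\delta^2}\big\langle Z_L(U)h,\ (Z_\mu(U)h)(\cdot+\xi)\big\rangle$$

has uniformly bounded support and converges in $C^2$ to $C_0(\xi)=\langle h',h'(\cdot+\xi)\rangle$. The numbers in Lemma 4.1 are $c_j=\rho^4aS\delta^2\,C(j\delta)$.

The limit $C_0$ has a unique, positive maximum at $0$, and $C_0''(0)=-M_2<0$. So there is $\xi_0>0$ such that, eventually, $C(0)>0$, the function $C$ is concave on $[-\xi_0,\xi_0]$, and $C<C(0)$ outside this interval. Consequently, $c_{\pm1}\le c_0$ implies $c_j\le c_0$ for all $j$.

Parseval's identity and Taylor's formula give

$$c_0-c_1=-\rho^4I,\qquad 2c_0-c_1-c_{-1}=(1+o(1))\rho^4aS\delta^4M_2.$$

The hypotheses of the claim thus imply $c_{\pm1}\le c_0$. Lemma 4.1 with $\psi=0$ proves the claim.

*Part (a).* Suppose that $3r-\varepsilon\ge c\varepsilon$ along a subsequence, for some $c>0$. Take any $h$ and

$$\delta^2=\frac{a(3r-\varepsilon)M_1}{(1-3a/4)M_2}.$$

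Then $\delta^2\asymp\varepsilon$, so (12) holds. Lemma 3.2 and (13) give

$$\frac I{S\delta^4M_2}=-\Big(1-\frac{3a}4\Big)-\frac\Delta2+o(1)=-\frac{3a}4+o(1).$$

The claim contradicts $\mathcal R<\rho$.

*Part (b).* By (10), $S\le3+o(1)$, so $B\ge-o(1)$. Suppose that $S\Delta^2\ge8aB(\varepsilon-3r)+c\varepsilon$ along a subsequence, for some $c>0$. By part (a), $\varepsilon=O(S\Delta^2)$. Passing to a further subsequence, we may assume

$$B\to\bar B\ge0,\qquad\frac{a(\varepsilon-3r)}{S\Delta^2}\to D\ge0.$$

We have $8\bar BD<1$. Indeed, either $\varepsilon/(S\Delta^2)\to0$ and $D=0$, or the term $c\varepsilon$ makes the inequality strict in the limit. We can thus fix $\lambda>0$ with $D/\lambda+\bar B\lambda/2<1/2$.

Take $\delta^2=\lambda S\Delta$, which satisfies (12) because $\Delta\to0$. Lemma 3.2 and (13) give

$$\frac I{S\delta^4\Delta}\longrightarrow\frac D\lambda M_1-\frac12M_2+\frac{\bar B\lambda}2M_3.$$

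Choose $h(\xi)=\phi(\xi/R)\cos\xi$ with $0\ne\phi\in C_c^\infty$. As $R\to\infty$, the ratios $M_1/M_2$ and $M_3/M_2$ tend to $1$. For a large fixed $R$, the limit above is therefore negative. Then $I<0$ and $I=o(S\delta^4)$, and the claim again contradicts $\mathcal R<\rho$. ∎

### B.4 PROOF OF THEOREM 4.4

We need one inequality for tunings whose momentum stays away from $1$. In the limit $\rho\to1$, $\kappa\to\infty$, formula (8) gives $\Phi_1(t)=2t\,Q(t)$, where

$$Q(t)=t\varepsilon^2+2(b-S\gamma)t^2-S\big[Gt-\varepsilon(1-\gamma)\big],\qquad G=1-4\gamma+b\gamma=\Delta+(1-a)\varepsilon(2+\varepsilon).$$

**Lemma B.1.** *Let $a\in(2/3,1]$, $b\in[0,1]$ and $J=a/\Delta$. If $S(1-\gamma)>8J^2\varepsilon$ and $S(1+\gamma)\le2(1+b)$, then $b>3/5$ and $Q(t_K)<0$ for some $K\ge4$.*

*Proof.* If $\varepsilon=0$, then $Q(t)=-S\Delta t+O(t^2)$, and any large $K$ works.

Let $\varepsilon>0$. We have $J\ge1$, and the hypotheses give $8J^2\varepsilon<2(2-\varepsilon)$. Hence

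$$\varepsilon\le w:=J\varepsilon<\frac{2J}{4J^2+1}\le\frac25.$$

Since $t_4=1$, we can choose $K\ge4$ with $t_{K+1}<2w\le t_K$. Write $t=t_K=\sigma w$, so that $\sigma\ge2$.

Since $JG\ge a+(1-a)\varepsilon=1-\gamma$,

$$S\big[Gt-\varepsilon(1-\gamma)\big]\ge S(1-\gamma)\varepsilon(\sigma-1)>8w^2(\sigma-1).$$

Next, $1-a=(J-1)/(3J-1)$, $b>3/5$ and $S>8J^2\varepsilon$. These give $S\gamma\ge(J-1)\varepsilon$, and so $b-S\gamma\le1-w$. Therefore

$$\frac{Q(t)}{w^2}<t+2\sigma^2(1-w)-8(\sigma-1)=2(\sigma-2)^2-(2\sigma-1)t\le2(\sigma-2)^2-3t.$$

Finally, $t_K=2\sin^2(\pi/K)$, and $\sin x/x$ is decreasing on $(0,\pi/4]$. This gives $t_K\ge16/K^2$ and $\sigma<2t_K/t_{K+1}\le2(1+1/K)^2$, so $\sigma-2\le9/(2K)$. The last expression in the display is thus at most $(40.5-48)/K^2<0$. ∎

Suppose now that the theorem fails. Then there is a sequence with $\kappa\to\infty$ and $\mathcal R<\rho=1-r$, where $r=(1+\eta)\Theta\to0$. The inequalities (10) hold, and in particular $S<4$. We pass to subsequences freely.

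**Case 1: $\kappa\Theta\to\infty$.** Here $S/\kappa=o(r)$, so (10) gives

$$\varepsilon\ge(2-o(1))r,\qquad\varepsilon=O(\varepsilon-r)=O\big(S/(\kappa r)\big)=o(S).$$

Thus (H) holds and Proposition 4.3 applies. Put $V=aS/(\kappa r)$. By (10) and Proposition 4.3(a),

$$(2-o(1))r\le\varepsilon-r\le(1+o(1))V,\qquad S\le\frac4{2-a}+o(1).\tag{14}$$

If $a\le2/3$, these inequalities give $2r^2\le(1+o(1))\,4a/((2-a)\kappa)=(2+o(1))\Theta^2$. This contradicts $r=(1+\eta)\Theta$.

If $a>2/3$, then $\kappa\Theta\le8a^2/\Delta^2$ by (1), so $\Delta\to0$. Put

$$\varrho=r\sqrt\kappa,\qquad w=aS/2,\qquad X=2r/V.$$

Then $wX=\varrho^2$ and $B=1-w+o(1)$. By (14), we may assume that $w$ and $X$ have limits in $[0,1]$. Also $\varepsilon=O(V)$ and $\varepsilon-3r\le V-2r+o(V)$. Dividing Proposition 4.3(b) by $8aV$ gives

$$4\beta^2\varrho\le(1-w)(1-X)+o(1)\le(1-\varrho)^2+o(1),$$

where the last step uses $w+X\ge2\sqrt{wX}$. Since $\varrho\le1+o(1)$, we obtain

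$$\varrho+2\beta\sqrt\varrho\le1+o(1).$$

On the other hand, $\varrho_*=\Theta\sqrt\kappa$ solves $\varrho_*+2\beta\sqrt{\varrho_*}=1$, and $\varrho=(1+\eta)\varrho_*$. The left side is therefore at least $\sqrt{1+\eta}$, a contradiction.

**Case 2: $\kappa\Theta$ is bounded.** By (1), we may assume

$$a\to\bar a>\tfrac23,\qquad\kappa r\to(1+\eta)\frac{8\bar a^2}{(3\bar a-2)^2},\qquad S\to\bar S,\qquad b\to\bar b.$$

Suppose first that $\bar S>0$. Taking limits in (10) shows that $(\bar a,\bar S,\bar b)$ satisfies the hypotheses of Lemma B.1. For the resulting fixed $K$, the value $\Phi_1(t_K)$ has a negative limit. At $\theta=2\pi/K$ we also have $\operatorname{Re}Z_\mu\to-(1+\bar b)t_K<0$. Since $E>0$, Proposition 4.2 gives $\mathcal R\ge\rho$, a contradiction.

Suppose next that $\bar S=0$. Then $S/\kappa=o(r)$, and (10) gives $\varepsilon\ge(2-o(1))r$ and $\varepsilon=O(S)$. Thus (H) holds, and

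$$\varepsilon-2r\le(1+o(1))\frac{aS}{\kappa r}.$$

Since $t_{K+1}/t_K\to1$, we can choose $K\to\infty$ with $t_K\sim S\Delta/4$. Lemma 3.2 with $\tau=1$ gives

$$\frac{\Phi_1(t_K)}{t_K}\le\frac{2a^2S^2}{\kappa r}-\frac{S^2\Delta^2}2+\frac{S^2\Delta^2}4+o(S^2)=-\frac{\eta}{1+\eta}\cdot\frac{S^2\Delta^2}4+o(S^2)<0.$$

Moreover, $A=o(S)$, so $\operatorname{Re}Z_\mu<0$ at $\theta=2\pi/K$. Proposition 4.2 again gives a contradiction.

For fixed $a>2/3$, only Case 2 occurs. It uses only quadratics and Proposition 4.2, so dimension three suffices. ∎

### B.5 PROOF OF COROLLARY 5.1.2

Put $w=\sqrt{a\mu s}$, so that $\varepsilon\sim2w$. For $r$ equal to any fixed positive multiple of $w$, condition (H) holds and $\varepsilon=o(S)$.

Proposition 4.3(a) excludes $\mathcal R<1-\frac23(1+\eta)w$ for every fixed $\eta>0$ and all large $\kappa$.

For the converse, take $r=\frac23(1-\eta)w$ with $0<\eta<1$. By (6), $\rho^2A=(w-r)^2+o(w^2)>0$. Also $\varepsilon-3r\sim\eta\varepsilon$, and $8-2S(2-a)$ is a positive constant. These are the only facts used in Appendix A.3 for the case $a\le2/3$. That argument therefore gives $\mathcal R\le1-r$ for large $\kappa$.

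Letting $\eta\to0$ yields $1-\mathcal R\sim\frac23w$, and squaring gives the claim. ∎
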